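# A Short Proof of Strong Consistency for the MAGIC Off-Policy Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short, self-contained proof of the main theorem of Thomas & Brunskill (2016): their MAGIC estimator converges almost surely to the performance of the policy being evaluated. We keep their assumptions, which allow an infinite horizon, many behavior policies, and an inaccurate model. The proof rests on two inequalities that hold for every data set. One compares MAGIC with the weighted doubly robust estimator, and the other compares that estimator with an average of bounded independent random variables. At no point do we need to show that MAGIC estimates biases or covariances correctly.

## 1. Introduction

A prediction of how well a policy will perform is only trustworthy if, at the least, it becomes correct as data accumulates. This is usually easy to check for a sample average. It is harder to check for an estimator that tunes itself on the data that it averages. A prominent example is the MAGIC estimator of Thomas & Brunskill (2016), hereafter TB. It mixes several estimates, most of which may be asymptotically wrong, using weights that solve a random quadratic program.

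In this paper we revisit TB's main theorem (their Theorem 4), which states that MAGIC is strongly consistent. Their argument, the only earlier one that we know of, spans their Appendices A, C, E, and H. It finds the limit of every estimate in the mixture, analyzes the true and estimated covariance matrices and bias vectors, studies an ideal mixture built from the true quantities, and transfers the conclusion to the actual mixture. Two of these steps are not valid as written, as we explain in Section 6.

Our proof has two ingredients. The first is that MAGIC is *always* close to the *weighted doubly robust* (WDR) estimator. The distance between them is bounded in terms of the radius of a confidence interval and the estimated standard error of WDR. This follows by comparing the solution of the quadratic program with one feasible point, and it means that the other estimates in the mixture need no analysis.

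The second ingredient is a bound on the total effect of normalizing the importance weights. This one bound shows both that WDR is close to a sample average and that its estimated standard error is small. The strong law of large numbers then finishes the proof. The complete argument is in Appendices A–D and uses no result of TB.

## 2. Notation

We follow the notation of TB. A *trajectory* of a *Markov decision process* (MDP) is $H=(S_0,A_0,R_0,S_1,\dots)$, and rewards are bounded.[^1] The *horizon* is $L\in\{1,2,\dots\}\cup\{\infty\}$. If $L<\infty$, then $\gamma\in[0,1]$ and $S_L$ is an absorbing state in which all rewards are zero. If $L=\infty$, which includes indefinite horizons, then $\gamma\in[0,1)$. Either way, $\Gamma:=\sum_{t<L}\gamma^t$ is finite. We write $\mathbf E_e$ for expectation under the *evaluation policy*, $\pi_e$, whose performance is $v(\pi_e):=\mathbf E_e[\sum_{t<L}\gamma^tR_t]$.

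The *historical data*, $D$, consists of the first $n\ge2$ of the independent trajectories $H_1,H_2,\dots$, together with the known *behavior policies* $\pi_1,\pi_2,\dots$ that generated them. A superscript $i$ marks a term from $H_i$. The *importance weights* and their averages are

$$\rho_t^i:=\prod_{k=0}^t\frac{\pi_e(A_k^i|S_k^i)}{\pi_i(A_k^i|S_k^i)},\qquad \bar\rho_t:=\frac1n\sum_{i=1}^n\rho_t^i .$$

A fixed approximate model supplies value estimates $\hat q$ and $\hat v$ for $\pi_e$. Of the properties that they have in TB, we use three: $\hat q$ is bounded, it is zero at the absorbing state, and

$$\hat v(s)=\sum_a\pi_e(a|s)\,\hat q(s,a).\tag{1}$$

Let $X_t^i:=R_t^i-\hat q(S_t^i,A_t^i)+\gamma\hat v(S_{t+1}^i)$, and let $C$ be a constant that bounds $|\hat v|$ and every $|X_t^i|$.

[^1]: As in TB, the notation is for finite state, action, and reward sets. When densities exist, sums over actions and trajectories become integrals and the proofs are otherwise unchanged. Only Corollary 3 needs finiteness.

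## 3. Off-Policy Policy Evaluation (OPE)

The goal of *off-policy policy evaluation* (OPE) is to estimate $v(\pi_e)$ from $D$ and the model. An estimator is *strongly consistent* if it converges almost surely to $v(\pi_e)$ as $n\to\infty$.

We use the two assumptions of TB's theorem (their Assumptions 1 and 4). The first says that each behavior policy can do whatever the evaluation policy can.

**Assumption 1** (Absolute continuity). *Whenever $\pi_e(a|s)>0$, we have $\pi_i(a|s)>0$ for every $i$.*

The second limits the influence of any one trajectory. Taking the bound to be at least one loses no generality.

**Assumption 2** (Bounded importance weight). *For some finite $\beta\ge1$, we have $\rho_t^i\le\beta$ for every $t$ and $i$.*

## 4. Doubly Robust (DR) Estimator

The sample average to which we reduce MAGIC is the *doubly robust* (DR) estimator of Jiang & Li (2015). In the form given by TB (their Equation 3), it is

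$$\mathrm{DR}(D):=\frac1n\sum_{i=1}^nZ_i,\qquad Z_i:=\hat v(S_0^i)+\sum_{t<L}\gamma^t\rho_t^iX_t^i .$$

Assumption 2 gives $|Z_i|\le K$, where $K:=C(1+\beta\Gamma)$.

The following lemma is known. Jiang & Li (2015) proved unbiasedness for finite horizons, and TB treated general horizons and consistency. We include a telescoping proof so that our argument is complete.

**Lemma 1** (DR – unbiased and strongly consistent). *Under Assumptions 1 and 2, $\mathbf E[Z_i]=v(\pi_e)$ for every $i$, and $\mathrm{DR}(D)\xrightarrow{a.s.}v(\pi_e)$.* **Proof** *See Appendix B.*

## 5. Weighted Doubly Robust (WDR) Estimator

TB obtain WDR from DR by using weighted importance sampling (Powell & Swann, 1966). That is, they replace $\rho_t^i/n$ with $w_t^i:=\rho_t^i/\sum_{k=1}^n\rho_t^k$.[^2] Stopping the sum at time $j\in\{-1,0,1,\dots\}\cup\{\infty\}$ gives their *off-policy $j$-step return*:

$$g^{(j)}:=\sum_{i=1}^ng_i^{(j)},\qquad g_i^{(j)}:=\frac1n\hat v(S_0^i)+\sum_{0\le t\le j,\ t<L}\gamma^tw_t^iX_t^i .$$

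These are the terms of TB's Equation 24, regrouped by weight using $w_{-1}^i=1/n$. The WDR estimator is $\mathrm{WDR}(D):=g^{(\infty)}$.

Intuitively, normalization changes little when the weights already average to nearly one. We measure how far they are from doing so by

$$\eta_n:=C\sum_{t<L}\gamma^t\,|1-\bar\rho_t| .$$

**Lemma 2** (WDR – close to DR). *Under Assumptions 1 and 2, every data set satisfies*

$$|\mathrm{WDR}(D)-\mathrm{DR}(D)|\le\eta_n,\qquad \Big(\sum_{i=1}^n\big(g_i^{(\infty)}\big)^2\Big)^{1/2}\le\eta_n+\frac K{\sqrt n}.$$

*Moreover, $\eta_n\xrightarrow{a.s.}0$.* **Proof** *See Appendix C.*

[^2]: If the denominator is zero we set $w_t^i=0$. Any nonnegative weights with sum at most one would do.

## 6. Model and Guided Importance Sampling Combining (MAGIC) Estimator

In this section we recall the definition of MAGIC and state the theorem. Let $\mathcal J$ be a finite set of return lengths, which we use to index vectors and matrices. MAGIC estimates the covariance of the returns by the positive semidefinite matrix

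$$\widehat\Omega_n(j,k):=\frac n{n-1}\sum_{i=1}^n\Big(g_i^{(j)}-\frac{g^{(j)}}n\Big)\Big(g_i^{(k)}-\frac{g^{(k)}}n\Big).\tag{2}$$

It estimates their biases using a confidence interval, $[l,u]$. Let

$$\varepsilon_n:=\max\{|l-\mathrm{WDR}(D)|,\ |u-\mathrm{WDR}(D)|\}.$$

In TB's theorem, $[l,u]$ is a percentile bootstrap interval, extended to contain $\mathrm{WDR}(D)$ and then clipped to a Chernoff-Hoeffding interval (their Equations 26 and 27).[^3] All that we use about this construction is that, for constants $\xi$ and $\delta$,

$$\varepsilon_n\le\xi\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{3}$$

Let $p_j$ be the point of $[l,u]$ nearest to $g^{(j)}$. The bias estimate is $\widehat{\mathbf b}_n(j):=g^{(j)}-p_j$ in TB's pseudocode and $\widehat{\mathbf b}_n(j):=|g^{(j)}-p_j|$ in their main text. Our proof covers both. Finally, with $\Delta$ the set of probability vectors on $\mathcal J$,

$$\mathrm{MAGIC}(D):=\sum_{j\in\mathcal J}x_jg^{(j)},\qquad \mathbf x\in\arg\min_{\mathbf y\in\Delta}\ \mathbf y^\intercal\big[\widehat\Omega_n+\widehat{\mathbf b}_n\widehat{\mathbf b}_n^\intercal\big]\mathbf y ,$$

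where any minimizer may be chosen.

Notice that $\widehat{\mathbf b}_n$, whatever its quality as an estimate of bias, records exactly how far the observed returns are from $[l,u]$. A mixture that lands far from the interval therefore has a large objective value. Putting all of the weight on WDR gives a small objective value, so the minimizer cannot land far from the interval.

**Lemma 3** (MAGIC – close to WDR). *If $\infty\in\mathcal J$, then for every data set and every interval $[l,u]$,*

$$|\mathrm{MAGIC}(D)-\mathrm{WDR}(D)|\le2\varepsilon_n+\widehat\Omega_n(\infty,\infty)^{1/2}.$$

**Proof** *See Appendix D.1.*

Adding up the bounds gives TB's Theorem 4.

**Theorem 1** (MAGIC – strongly consistent). *Under Assumptions 1 and 2, if $\infty\in\mathcal J$, then $\mathrm{MAGIC}(D)\xrightarrow{a.s.}v(\pi_e)$.* **Proof** *See Appendix D.2.*

Comparing a minimizer with a convenient feasible point is an old device, familiar as the "basic inequality" of M-estimation (van de Geer, 2000). TB (Appendix E) compare with the same point that we do, but for the *true* mean squared error (MSE). Nie et al. (2024) do likewise for a related ensemble. Our change is to make the comparison in the *estimated* objective, and to read the result as a bound on the realized estimate.

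This change also avoids two gaps in the proof of TB's general result on blending (their Theorem 3), which we neither use nor reprove. First, that proof uses the claim in their Lemma 3 that vanishing MSE implies almost sure convergence for bounded variables. Independent Bernoulli variables with means $1/n$ are a counterexample: they tend to zero in mean square, yet almost surely equal one infinitely often. Second, it replaces true quantities by estimates through an appeal to continuity. But the minimizer need not be continuous when the covariance matrix tends to zero. For example, $\operatorname{diag}(1/n,0)$ and $\operatorname{diag}(0,1/n)$ have vanishing difference, while their minimizers over the simplex are $(0,1)$ and $(1,0)$.

Other work has bounds of a similar flavor. Lavancier & Rochet (2016) bound the realized distance between an estimated mixture and the ideal one, in terms of the relative error of a positive definite estimate of the MSE matrix. Lemma 3 involves no such error. Su et al. (2020) use confidence intervals to select among OPE estimators and prove an oracle inequality, but for a different procedure. Bibaut et al. (2019) study $n^{-1/2}$ rates for doubly robust estimators with a finite horizon and one behavior policy.

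Because our inequalities hold for every data set, they have three further consequences. None is needed for Theorem 1, and each is stated under its hypotheses.

**Corollary 1** (Rate). *For every $n\ge2$, $\mathbf E[(\mathrm{MAGIC}(D)-v(\pi_e))^2]\le\big(6K+\xi\sqrt{2\ln(2/\delta)}\big)^2/n$.* **Proof** *See Appendix E.1.*

TB introduce clipping for their analysis, and suggest omitting it in practice. The next corollary shows that omitting it preserves consistency.

**Corollary 2** (No clipping). *MAGIC remains strongly consistent if $[l,u]$ is the unclipped percentile bootstrap interval from a fixed number of resamples, whether or not it is extended to contain $\mathrm{WDR}(D)$.* **Proof** *See Appendix E.2.*

TB (Appendix J) also ask whether consistency survives when the model is fitted to $D$ itself. Farajtabar et al. (2018) prove strong consistency for a DR estimator with one particular fitted model. In a finite MDP, the method of fitting is irrelevant.

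**Corollary 3** (Reuse of data). *If the state and action sets are finite, then Theorem 1 remains true when $\hat q$ is computed from $D$, provided that $\hat q$ is bounded by a fixed constant, is zero at the absorbing state, and determines $\hat v$ by (1).* **Proof** *See Appendix E.3.*

[^3]: TB's Equation 27 prints $\min\{l,\cdot\}$ where $\min\{u,\cdot\}$ is evidently meant. Inequality (3) holds under either reading.

## 7. Conclusion

We have proved that MAGIC is strongly consistent under the original assumptions by showing that MAGIC stays near WDR and that WDR stays near DR. Both comparisons are elementary inequalities. Probability enters only through the convergence of the sample averages $\mathrm{DR}(D)$ and $\bar\rho_t$.

## References

Bibaut, A. F., Malenica, I., Vlassis, N., and van der Laan, M. J. More efficient off-policy evaluation through regularized targeted learning. In *International Conference on Machine Learning*, 2019. arXiv:1912.06292.

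Farajtabar, M., Chow, Y., and Ghavamzadeh, M. More robust doubly robust off-policy evaluation. In *International Conference on Machine Learning*, 2018. arXiv:1802.03493.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Jiang, N. and Li, L. Doubly robust off-policy evaluation for reinforcement learning. arXiv:1511.03722v1, 2015.

Lavancier, F. and Rochet, P. A general procedure to combine estimators. *Computational Statistics & Data Analysis*, 94:175–192, 2016. arXiv:1401.6371.

Nie, A., Chandak, Y., Yuan, C. J., Badrinath, A., Flet-Berliac, Y., and Brunskill, E. OPERA: Automatic offline policy evaluation with re-weighted aggregates of multiple estimators. In *Advances in Neural Information Processing Systems*, 2024. arXiv:2405.17708.

Powell, M. J. D. and Swann, J. Weighted uniform sampling: a Monte Carlo technique for reducing variance. *Journal of the Institute of Mathematics and its Applications*, 2(3):228–236, 1966.

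Precup, D., Sutton, R. S., and Singh, S. Eligibility traces for off-policy policy evaluation. In *International Conference on Machine Learning*, 2000.

Sen, P. K. and Singer, J. M. *Large Sample Methods in Statistics*. Chapman & Hall, 1993.

Su, Y., Srinath, P., and Krishnamurthy, A. Adaptive estimator selection for off-policy evaluation. In *International Conference on Machine Learning*, 2020. arXiv:2002.07729.

Thomas, P. S. and Brunskill, E. Data-efficient off-policy policy evaluation for reinforcement learning. arXiv:1604.00923, 2016.

van de Geer, S. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

## A. Preliminaries

Besides dominated convergence, the proof of Theorem 1 uses one classical result, Kolmogorov's *strong law of large numbers* (Sen & Singer, 1993, Theorem 2.3.10). We need only this case: if $Y_1,Y_2,\dots$ are independent, uniformly bounded, and have common mean $\mu$, then $\frac1n\sum_{i=1}^nY_i\xrightarrow{a.s.}\mu$.

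We also recall the usual importance sampling identity (Precup et al., 2000). Under a policy $\pi$, the partial trajectory $h=(s_0,a_0,r_0,\dots,s_{t+1})$ has probability $P_\pi(h)=c(h)\prod_{k=0}^t\pi(a_k|s_k)$, where $c(h)$ does not depend on $\pi$. If $P_{\pi_i}(h)=0$, then $P_{\pi_e}(h)=0$ by Assumption 1. Otherwise, the value of $\rho_t^i$ on $h$ is $P_{\pi_e}(h)/P_{\pi_i}(h)$. Summing over $h$ shows that, for any bounded function $f$ of the trajectory up to $S_{t+1}$,

$$\mathbf E[\rho_t^if(H_i)]=\mathbf E_e[f(H)].\tag{4}$$

## B. Doubly Robust Proof

In this appendix we prove Lemma 1. Let $m_t:=\mathbf E_e[\hat v(S_t)]$. By (1), $m_t$ also equals $\mathbf E_e[\hat q(S_t,A_t)]$. So,

$$\mathbf E[Z_i]\overset{(a)}=m_0+\sum_{t<L}\gamma^t\big(\mathbf E_e[R_t]-m_t+\gamma m_{t+1}\big)\overset{(b)}=\sum_{t<L}\gamma^t\,\mathbf E_e[R_t]=v(\pi_e).$$

Here **(a)** uses the fact that the distribution of $S_0$ does not depend on the policy, and applies (4) term by term, which is allowed because the terms are bounded by the summable sequence $\gamma^t\beta C$. For **(b)**, after $T$ terms the $m_t$ telescope to $\gamma^Tm_T$. This is zero if $T=L<\infty$, and it tends to zero as $T\to\infty$ if $L=\infty$.

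The $Z_i$ are independent and bounded by $K$, so the strong law gives $\mathrm{DR}(D)\xrightarrow{a.s.}v(\pi_e)$. $\square$

## C. Weighted Doubly Robust Proof

In this appendix we prove Lemma 2. We have $\rho_t^i/n=\bar\rho_tw_t^i$, even when $\bar\rho_t=0$. Therefore

$$d_i:=g_i^{(\infty)}-\frac{Z_i}n=\sum_{t<L}\gamma^t(1-\bar\rho_t)\,w_t^iX_t^i .$$

Since $|X_t^i|\le C$, $w_t^i\ge0$, and $\sum_iw_t^i\le1$, it follows that $\sum_i|d_i|\le\eta_n$. This gives the first inequality, because $\mathrm{WDR}(D)-\mathrm{DR}(D)=\sum_id_i$. It also gives the second, because by the triangle inequality in $\mathbb R^n$,

$$\Big(\sum_i\big(g_i^{(\infty)}\big)^2\Big)^{1/2}\le\sum_i|d_i|+\Big(\sum_i\frac{Z_i^2}{n^2}\Big)^{1/2}\le\eta_n+\frac K{\sqrt n}.$$

Taking $f=1$ in (4) gives $\mathbf E[\rho_t^i]=1$. By the strong law, almost surely $\bar\rho_t\to1$ for all of the countably many $t$. On this event each term $\gamma^t|1-\bar\rho_t|$ tends to zero and is at most $\gamma^t\beta$. So $\eta_n\to0$ by dominated convergence for series. $\square$

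## D. Consistency of MAGIC

### D.1. Proof of Lemma 3

Let $p:=\sum_jx_jp_j$. Both $p$ and $p_\infty$ lie in $[l,u]$, so both are within $\varepsilon_n$ of $\mathrm{WDR}(D)=g^{(\infty)}$. In particular, $|\widehat{\mathbf b}_n(\infty)|\le\varepsilon_n$. Now,

$$\begin{aligned}
(\mathrm{MAGIC}(D)-p)^2=\Big(\sum_jx_j\big(g^{(j)}-p_j\big)\Big)^2
&\overset{(a)}\le(\mathbf x^\intercal\widehat{\mathbf b}_n)^2\\
&\overset{(b)}\le\mathbf x^\intercal\big[\widehat\Omega_n+\widehat{\mathbf b}_n\widehat{\mathbf b}_n^\intercal\big]\mathbf x\\
&\overset{(c)}\le\widehat\Omega_n(\infty,\infty)+\widehat{\mathbf b}_n(\infty)^2,
\end{aligned}$$

where **(a)** is an equality for the signed bias estimate and the triangle inequality for the unsigned one, **(b)** holds because $\widehat\Omega_n$ is positive semidefinite, and **(c)** compares $\mathbf x$ with the vector that puts all of its weight on $j=\infty$.

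Hence $|\mathrm{MAGIC}(D)-p|\le\widehat\Omega_n(\infty,\infty)^{1/2}+\varepsilon_n$. Adding $|p-\mathrm{WDR}(D)|\le\varepsilon_n$ proves the lemma. $\square$

### D.2. Proof of Theorem 1

Subtracting the mean cannot increase a sum of squares, and $n/(n-1)\le2$. So (2) gives $\widehat\Omega_n(\infty,\infty)\le2\sum_i(g_i^{(\infty)})^2$. Combining this with Lemmas 2 and 3, and rounding $\sqrt2$ up to $2$,

$$|\mathrm{MAGIC}(D)-v(\pi_e)|\le|\mathrm{DR}(D)-v(\pi_e)|+3\eta_n+2\varepsilon_n+\frac{2K}{\sqrt n}.\tag{5}$$

The right side tends to zero almost surely by Lemma 1, Lemma 2, and (3). $\square$

## E. Proofs of the Corollaries

### E.1. Proof of Corollary 1

Write $\|Y\|:=\mathbf E[Y^2]^{1/2}$. Independence gives $\|\mathrm{DR}(D)-v(\pi_e)\|\le K/\sqrt n$ and $\|1-\bar\rho_t\|\le\beta/\sqrt n$. By Minkowski's inequality, $\|\eta_n\|\le C\Gamma\beta/\sqrt n\le K/\sqrt n$. Taking norms in (5) and using (3) gives the result. $\square$

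### E.2. Proof of Corollary 2

Inequality (5) holds for any interval, so we need only show that $\varepsilon_n\xrightarrow{a.s.}0$. The endpoints $l$ and $u$ lie between the smallest and largest values of WDR on $D$ and on a fixed number of resamples. Lemmas 1 and 2 give $\mathrm{WDR}(D)\xrightarrow{a.s.}v(\pi_e)$, so it suffices to show the same for each resample, $D^*$.

We use the inequality of Hoeffding (1963): an average of $n$ independent variables in $[-B,B]$ differs from its expectation by more than $a>0$ with probability at most $2e^{-na^2/(2B^2)}$. Given $D$, the resampled quantities $\mathrm{DR}(D^*)$ and $\bar\rho_t^*$ are such averages, with $B=\max\{K,\beta\}$ and with expectations $\mathrm{DR}(D)$ and $\bar\rho_t$. The bound does not depend on $D$, and for $a=n^{-1/4}$ it is summable in $n$. The Borel-Cantelli lemma therefore gives $\mathrm{DR}(D^*)\xrightarrow{a.s.}v(\pi_e)$ and $\bar\rho_t^*\xrightarrow{a.s.}1$ for every $t$.

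As in Appendix C, the resampled version of $\eta_n$ then tends to zero almost surely. The first inequality of Lemma 2, applied to $D^*$, gives $\mathrm{WDR}(D^*)\xrightarrow{a.s.}v(\pi_e)$. $\square$

### E.3. Proof of Corollary 3

One constant $C$ serves for all of the permitted models. So (5) still holds, and $\eta_n$ does not depend on the model. Only the DR term needs attention.

Write $\mathrm{DR}_q$ for the DR estimate that uses $q$ as its model, and $\mathbf 1_{s,a}$ for the indicator function of the pair $(s,a)$. By (1), $\mathrm{DR}_q$ is affine in $q$, so

$$\mathrm{DR}_{\hat q}=\mathrm{DR}_0+\sum_{s,a}\hat q(s,a)\big(\mathrm{DR}_{\mathbf 1_{s,a}}-\mathrm{DR}_0\big),$$

where the sum omits the absorbing state. The finitely many DR estimates on the right use fixed models, so each converges almost surely to $v(\pi_e)$ by Lemma 1. Since the coefficients $\hat q(s,a)$ are bounded, $\mathrm{DR}_{\hat q}\xrightarrow{a.s.}v(\pi_e)$. $\square$

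## F. Future Work

Our bounds limit how far blending can move the estimate from WDR. They do not explain the large gains over WDR that TB observe when the model is accurate. Can MAGIC be shown to compete with the best $j$-step return at a given sample size? It would also be useful to know which classes of fitted models allow Corollary 3 to extend to continuous states.
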